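\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\bar{\R}}
\newcommand{\bX}{{\boldsymbol{X}}}
\newcommand{\bY}{{\boldsymbol{Y}}}
\newcommand{\bZ}{{\boldsymbol{Z}}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\Sphere}{\mathbb{S}^{d-1}}
\newcommand{\gae}{\mathsf{g}}
\newcommand{\Gae}{\mathsf{G}}
\newcommand{\Tg}{\mathsf{T_g}}
\newcommand{\salg}{\mathfrak{F}}
\newcommand{\ssalg}{\mathfrak{A}}
\newcommand{\Lp}[1][p]{\mathsf{L}^{#1}}
\newcommand{\Lpb}{\overline{\mathsf{L}}^{p}}
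\newcommand{\Mp}{\mathsf{M}^{p}}

\begin{document}

\title{An elementary construction of\\ conditional set-valued gauges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A conditional gauge, such as a conditional quantile or expectation,
  can be applied to the support function of a random closed convex set
  in $\R^d$. For a measurable gauge and a suitably integrable random
  set, Fissler and Molchanov showed that there is a largest random
  closed convex set which is measurable with respect to the
  conditioning $\sigma$-algebra and whose support function obeys the
  resulting bounds. We give a short proof of this theorem from first
  principles. Each bound is encoded by a bounded $1$-Lipschitz random
  function, and the required set is a sublevel set of the supremum of
  countably many of these functions. No result from the theory of
  random sets is needed. Their representation of an almost surely
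  nonempty random closed convex set by countably many half-spaces also
  receives a short, deterministic proof.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Quantiles and risk measures of multivariate data are often sets. A
common recipe is to compute a scalar characteristic in every direction
and to intersect the corresponding half-spaces. This yields the
depth-trimmed regions of \citet{tuk75}, the cone quantiles of
\citet{ham:kos18}, and the convex bodies which \citet{mol:tur21} derive
from sublinear expectations. \citet{fis:mol25} carried the recipe over
to random closed convex sets, to general scalar characteristics called
\emph{gauge functions}, and to the conditional setting.

Without conditioning, existence is not an issue. If $\gae$ is a gauge
and $h(\bX,\cdot)$ is the support function of a random set $\bX$, one
intersects the deterministic half-spaces
$\{x:\langle w,x\rangle\leq\gae(h(\bX,w))\}$ over all $w$. Given a
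$\sigma$-algebra $\ssalg$, the constraints become
\begin{displaymath}
  h(\bY,W)\leq\gae(h(\bX,W)|\ssalg)\quad\text{a.s.},
\end{displaymath}
where $W$ runs through all bounded $\ssalg$-measurable random vectors.
There are uncountably many constraints, each with its own exceptional
null set. The main theorem of \citet[Theorem~4.1]{fis:mol25} states
that, for a measurable gauge and a $p$-integrable $\bX$, there is a
largest $\ssalg$-measurable random closed convex set $\bY$ satisfying
all of them. This set is the \emph{conditional set-valued gauge} of
$\bX$.

The original proof appeals to the existence of the conditional core,
due to \citet[Lemma~4.3]{lep:mol19}. That lemma rests on the
description of closed decomposable families of random vectors as
families of selections, on Castaing representations and measurable
selection, and on a further argument which locates the event where the
core is empty.

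Another route goes through essential suprema of families of random
sets, which go back to \citet{val71}. The version best suited to the
problem is that of \citet{lar18}. Since the admissible sets $\bY$ are
stable under closed convex hulls of countable unions, the theorem
follows from his Lemma~2.5 and Theorem~6.6. The work then lies in the
latter result, which shows that the order and the countable lattice
operations on closed convex sets are measurable, and provides a
strictly increasing measurable functional of such sets. Essential
suprema of normal integrands on Suslin spaces were constructed by
\citet{bal83}.

The purpose of this note is to prove the theorem, in its full
generality, without any of these tools. We write each constraint as
$f_W\leq0$ on $\bY$, where the random function $f_W$ is bounded and
$1$-Lipschitz. Suprema of such functions are again $1$-Lipschitz, and
this one fact settles both difficulties. The functions can be compared
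at countably many points, which takes care of the null sets, and their
minima over compact sets are countable infima, which takes care of
measurability. Empty, unbounded and lower-dimensional values of $\bY$
need no separate treatment.

A sufficient countable family of constraints is found by maximising a
bounded expectation. This device is the classical one behind the
essential supremum of random variables, see
\citet[Appendix~A.5]{foe:sch04}, and it is also used by \citet{lar18}.
The function it produces here is an elementary instance of Balder's
essential supremum. Our contribution is the reduction to Lipschitz
functions, after which the scalar device suffices.

Section~\ref{sec:gauges} recalls conditional gauges.
Section~\ref{sec:sets} fixes the notation for random sets and gives a
short proof of the representation theorem of
\citet[Theorem~3.2]{fis:mol25}. Section~\ref{sec:main} contains the
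proof of the main theorem, which uses only the definitions from the two
preceding sections.

\section{Conditional gauge functions}
\label{sec:gauges}

We adopt the setting of \citet{fis:mol25}. The probability space
$(\Omega,\salg,\P)$ is complete and atomless, $\ssalg$ is a
sub-$\sigma$-algebra of $\salg$, and $p\in\{0\}\cup[1,\infty]$. The
space $\Lp(\R^d)$ consists of the $p$-integrable random vectors (all
random vectors if $p=0$, essentially bounded ones if $p=\infty$), and
$\Lp(\R^d;\ssalg)$ consists of its $\ssalg$-measurable elements. Write
$\Rb=[-\infty,\infty]$, and let $\Lpb(\R)$ be the family of
$\Rb$-valued random variables which are a.s.\ bounded below by an
element of $\Lp(\R)$.

\begin{definition}
  A map $\gae:\Lpb(\R)\to\Rb$ is a \emph{gauge function} if $\gae(X)$
  depends only on the law of $X$, is nondecreasing in $X$, and
  satisfies $\gae(c)=c$ and $\gae(aX+c)=a\gae(X)+c$ for all $a>0$ and
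  $c\in\R$.
\end{definition}

A gauge induces a functional $\Tg$ on the family $\Mp$ of laws of
elements of $\Lpb(\R)$. We call $\gae$ \emph{measurable} if $\Tg$ is
measurable for the $\sigma$-algebra generated by the maps
$\mu\mapsto\mu(B)$ with Borel $B\subseteq\Rb$. This is the standing
assumption under which \citet{fis:mol25}, following \citet{fis:hol22},
define the \emph{conditional gauge}
\begin{displaymath}
  \gae(X|\ssalg):=\Tg(\P_{X|\ssalg}),\qquad X\in\Lpb(\R).
\end{displaymath}
Here $\P_{X|\ssalg}$ is a regular conditional distribution, modified on
a null set from $\ssalg$ so as to take all its values in $\Mp$. Being a
composition of measurable maps, $\gae(X|\ssalg)$ is an
$\ssalg$-measurable random variable in $\Rb$. This is its only property
needed for the main theorem.

\section{Random closed convex sets and their barrier cones}
\label{sec:sets}

For $F\subseteq\R^d$, $w\in\R^d$ and $t\in\Rb$, put
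\begin{displaymath}
  h(F,w):=\sup_{x\in F}\langle w,x\rangle,\qquad
  H_w(t):=\{x\in\R^d:\langle w,x\rangle\leq t\},
\end{displaymath}
with $\sup\emptyset=-\infty$. These definitions are read literally also
for $w=0$ and $t=\pm\infty$. Then $H_w(t)$ is always closed and convex,
and
\begin{equation}
  \label{eq:equiv}
  h(F,w)\leq t\quad\Longleftrightarrow\quad F\subseteq H_w(t).
\end{equation}

A \emph{random closed convex set} is a map $\bX$ from $\Omega$ to the
closed convex (possibly empty) subsets of $\R^d$ such that
$\{\bX\cap K\neq\emptyset\}\in\salg$ for every compact $K$. It is
\emph{$\ssalg$-measurable} if these events lie in $\ssalg$. A
\emph{selection} of $\bX$ is a random vector which belongs to $\bX$
a.s., and $\bX$ is \emph{$p$-integrable} if it has a selection in
$\Lp(\R^d)$.

The \emph{barrier cone} of $F$ is $\bB_F:=\{u:h(F,u)<\infty\}$. A
\emph{Castaing representation} of $\bB_\bX\cap\Sphere$, where $\Sphere$
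is the unit sphere, is a sequence of selections of this set which is
a.s.\ dense in it. The representation theorem of \citet{fis:mol25} is a
consequence of the following deterministic fact.

\begin{lemma}
  \label{lemma:dense}
  Let $F\subseteq\R^d$ be nonempty, closed and convex, and let $L$ be
  the linear hull of $\bB_F$. If $D\subseteq L$ and the closure of $D$
  contains $\bB_F\cap\Sphere$, then
  \begin{displaymath}
    F=\bigcap_{w\in D}H_w\big(h(F,w)\big).
  \end{displaymath}
\end{lemma}
\begin{proof}
  Clearly, $F$ lies in the intersection. For $x\notin F$, we have to
  show that $D$ meets
  \begin{displaymath}
    U:=\{u\in\R^d:\varphi(u)<0\},\qquad\text{where }
    \varphi(u):=h(F,u)-\langle u,x\rangle.
  \end{displaymath}
  Since $\varphi$ is sublinear, $U$ is a convex subset of
  $\bB_F\setminus\{0\}$, invariant under positive scaling. By the
  separation theorem, it contains some $u$. If $v\in\bB_F$, then
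  $\varphi(u+\varepsilon v)\leq\varphi(u)+\varepsilon\varphi(v)<0$ for
  small $\varepsilon>0$. Thus, $U$ contains $u$, $2u$ and
  $u+\varepsilon v$, so that its affine hull contains the origin and
  every $v\in\bB_F$, and hence equals $L$.

  A nonempty convex set in $\R^d$ has an interior point relative to its
  affine hull \citep[Theorem~6.2]{roc70}. By scaling, $U$ is therefore
  a neighbourhood in $L$ of a point from $\bB_F\cap\Sphere$, and so it
  meets $D$.
\end{proof}

For sets containing no line and rational normals, this was proved by
\citet[Theorem~3]{car:tun18}, who also perturb a separating normal
within the barrier cone.

\begin{theorem}[Fissler and Molchanov]
  \label{thr:repr}
  Let $\bX$ be an a.s.\ nonempty random closed convex set in $\R^d$.
  Then
  \begin{displaymath}
    \bX=\bigcap_{n\geq1}H_{W_n}\big(h(\bX,W_n)\big)\quad\text{a.s.}
  \end{displaymath}
  for every Castaing representation $\{W_n,n\geq1\}$ of
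  $\bB_\bX\cap\Sphere$. If $\bB_\bX$ is a.s.\ the closure of its
  interior, the same holds for every deterministic dense sequence in
  $\Sphere$.
\end{theorem}
\begin{proof}
  For almost every $\omega$, apply Lemma~\ref{lemma:dense} with
  $F=\bX(\omega)$ and $D=\{W_n(\omega),n\geq1\}$. In the second case,
  $\bB_F$ has nonempty interior, since $0\in\bB_F$, and so $L=\R^d$.
\end{proof}

\section{Conditional set-valued gauge functions}
\label{sec:main}

We first check that the constraints are well defined. Let $\bX$ have a
selection $\xi\in\Lp(\R^d)$, and let $W\in\Lp[\infty](\R^d)$. The open
set $\{x:\langle W,x\rangle>a\}$, $a\in\R$, is the union of those closed
balls $B_r(q)$ with rational centre $q$ and rational radius $r>0$ which
it contains. Therefore,
\begin{displaymath}
  \{h(\bX,W)>a\}=\bigcup_{q,r}
  \big\{\bX\cap B_r(q)\neq\emptyset,\;
  \langle W,q\rangle-r\|W\|>a\big\}\in\salg.
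\end{displaymath}
Since $h(\bX,W)\geq\langle W,\xi\rangle$ a.s., we have
$h(\bX,W)\in\Lpb(\R)$.

\begin{theorem}[Fissler and Molchanov]
  \label{thr:main}
  Let $p\in\{0\}\cup[1,\infty]$, let $\gae$ be a measurable gauge on
  $\Lpb(\R)$, and let $\bX$ be a $p$-integrable random closed convex
  set in $\R^d$. For every sub-$\sigma$-algebra $\ssalg\subseteq\salg$,
  the family of $\ssalg$-measurable random closed convex sets $\bY$
  satisfying
  \begin{equation}
    \label{eq:main}
    h(\bY,W)\leq\gae(h(\bX,W)|\ssalg)\quad\text{a.s.\ for each }
    W\in\Lp[\infty](\R^d;\ssalg)
  \end{equation}
  has a largest element with respect to almost sure inclusion.
\end{theorem}
\begin{proof}
  For each $W\in\Lp[\infty](\R^d;\ssalg)$, fix $\ssalg$-measurable
  versions of $W$ and of $t_W:=\gae(h(\bX,W)|\ssalg)$. For $x\in\R^d$
  and nonempty countable $J\subseteq\Lp[\infty](\R^d;\ssalg)$, put
  \begin{equation}
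    \label{eq:f}
    f_W(x):=\arctan\frac{\langle W,x\rangle-t_W}{1+\|W\|},\qquad
    f_J(x):=\sup_{W\in J}f_W(x),
  \end{equation}
  where $\arctan(\pm\infty)=\pm\pi/2$. These functions take values in
  $[-\pi/2,\pi/2]$, are $\ssalg$-measurable for every $x$, and are
  $1$-Lipschitz in $x$ for every $\omega$ (note that $f_W$ is constant
  in $x$ if $t_W$ is infinite).

  Let $\{x_k,k\geq1\}$ be dense in $\R^d$. The quantity
  \begin{displaymath}
    \Phi(J):=\sum_{k\geq1}2^{-k}\,\E f_J(x_k)
  \end{displaymath}
  is bounded and nondecreasing in $J$. Hence, it attains its supremum
  at the union of a maximising sequence, which is again countable. Fix
  such a maximiser $J$ and define the closed convex set
  \begin{equation}
    \label{eq:Y}
    \bY:=\{x\in\R^d:f_J(x)\leq0\}=\bigcap_{W\in J}H_W(t_W).
  \end{equation}

  \emph{The set $\bY$ is $\ssalg$-measurable.} On a nonempty compact
  set $K$, the continuous function $f_J$ attains its minimum. Thus, for
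  a countable dense subset $K_0$ of $K$,
  \begin{displaymath}
    \{\bY\cap K\neq\emptyset\}
    =\Big\{\inf_{x\in K_0}f_J(x)\leq0\Big\}\in\ssalg.
  \end{displaymath}

  \emph{It satisfies \eqref{eq:main}.} For any $W$, we have
  $f_{J\cup\{W\}}\geq f_J$ and $\Phi(J\cup\{W\})=\Phi(J)$. Hence, almost
  surely, $f_W(x_k)\leq f_J(x_k)$ for all $k$, and then $f_W\leq f_J$
  on $\R^d$ by continuity. In particular, $f_W\leq0$ on $\bY$ a.s.,
  that is, $h(\bY,W)\leq t_W$ a.s.

  \emph{It is the largest such set.} If $\bZ$ satisfies
  \eqref{eq:main}, then $\bZ\subseteq H_W(t_W)$ a.s.\ for each $W\in J$
  by \eqref{eq:equiv}. Since $J$ is countable, $\bZ\subseteq\bY$ a.s.
\end{proof}

The largest element is a.s.\ unique, so it does not depend on $J$ or on
the chosen versions. It is the conditional set-valued gauge
$\Gae(\bX|\ssalg)$.

\begin{remark}
  Formula \eqref{eq:Y} shows that countably many of the constraints
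  already determine $\Gae(\bX|\ssalg)$. The last step of the proof
  applies to any set-valued map $\bZ$ satisfying \eqref{eq:main},
  whether or not it is measurable, closed or convex. Completeness of
  $\salg$ or $\ssalg$ is not used.
\end{remark}

\begin{remark}[Why Lipschitz functions]
  It would not suffice to record which of the points $x_k$ satisfy the
  constraints, since $\bY$ may be a singleton that misses all of them.
  The values $f_W(x_k)$ also record by how much a constraint is
  violated. The denominator in \eqref{eq:f} keeps $f_J$ continuous, so
  that this information passes from the points $x_k$ to the whole
  space.
\end{remark}

The original proof starts from the intersection of $H_W(t_W)$ over all
$W$. The following example shows that this intersection cannot be taken
pointwise with arbitrary versions of $t_W$. The countable intersection
\eqref{eq:Y} is free of this problem.

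\begin{example}
  Let $\Omega=[0,2\pi)$ with the normalised Lebesgue measure, let
  $\ssalg=\salg$, and let $\bX$ be the unit disc in $\R^2$. Then
  $t_W=\|W\|$ a.s., so the disc satisfies \eqref{eq:main}. A countable
  dense set of deterministic directions shows that it is the largest
  such set. For $w_s=(\cos s,\sin s)$, $s\in[0,2\pi)$, choose the
  version of $t_{w_s}$ which equals $-2$ at $\omega=s$ and $1$
  elsewhere. At each $\omega$, the family of half-spaces then includes
  the disjoint sets $H_{w_\omega}(-2)$ and $H_{-w_\omega}(1)$. Its
  pointwise intersection is thus empty for every $\omega$, whereas
  \eqref{eq:Y} gives the disc almost surely.
\end{example}

\end{document}
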